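\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\textbf{Exact convergence rates of CQ algorithms with fixed and dynamic stepsizes for random split feasibility problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact linear rate of the CQ algorithm for split feasibility problems with polyhedral sets and a random, orthogonally invariant matrix. For explicit ranges of fixed stepsizes, dynamic stepsizes and relaxation parameters, and for any prescribed starting point in $C$, the ratio of successive errors converges almost surely when the solution is unique. The law of the limit is at most twice the corresponding law for linear subspaces whose dimensions are drawn from the conic intrinsic volumes. For $s$ Gaussian equations in $t$ unknowns and a tangent cone of statistical dimension $\delta$, put $\mu_-=(\sqrt s-\sqrt\delta)^2$. The rate $q$ then satisfies $1-q\sim\tau\mu_-$ for a fixed stepsize $\tau$, and $1-q\sim\rho\mu_-/(2(t-\delta+\mu_-))$ for the dynamic stepsize with parameter $\rho$. We also find the sharp stepsize threshold for convergence along a fixed direction. As an application, we prove that Dong's adaptive relaxation is strictly faster than the dynamic CQ algorithm when $\rho$ and $s/t$ are small.
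\end{abstract}

\section{Introduction}

The split feasibility problem (SFP) of Censor and Elfving \cite{CE} asks for a point $x$ such that
\begin{equation}\label{SFP}
x\in C\quad\hbox{and}\quad Ax\in Q.
\end{equation}
Here $C\subseteq\R^t$ and $Q\subseteq\R^s$ are closed convex sets and $A\in\R^{s\times t}$. We write $\Omega$ for the solution set. The standard test problem is sparse recovery: $A$ is Gaussian, $x^*$ is sparse, $Q=\{Ax^*\}$, and $C$ is the $\ell_1$ ball of radius $\|x^*\|_1$.

The solutions of \eqref{SFP} are the zeros in $C$ of $f(x)=\frac12\|(I-P_Q)Ax\|^2$, whose gradient is $\nabla f(x)=A^T(I-P_Q)Ax$. The relaxed CQ algorithm is
\begin{equation}\label{CQ}
y_n=P_C\big(x_n-\tau_n\nabla f(x_n)\big),\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n .
\end{equation}
Byrne's method \cite{Byrne} has $\lambda_n=1$ and a fixed stepsize $\tau<2/\|A\|^2$. L\'opez et al.\ \cite{Lopez} removed the dependence on $\|A\|$ by means of the dynamic stepsize
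\begin{equation}\label{dyn}
\tau_n=\rho\,\frac{f(x_n)}{\|\nabla f(x_n)\|^2},\qquad \rho\in(0,4).
\end{equation}
Recently, Dong \cite{Dong} combined \eqref{dyn} with the adaptive relaxation
\begin{equation}\label{adapt}
\lambda_n=\sigma\Big(1+\frac{N_n}{D_n}\Big),\quad N_n=(4-\rho)\tau_nf(x_n),\quad D_n=\|x_n-y_n\|^2,
\end{equation}
where $\sigma\in(0,1)$. In the Gaussian experiments of \cite{Dong}, this rule reduces the number of iterations considerably, and that number hardly changes with the size of the problem.

These methods converge linearly under regularity assumptions \cite{CRZ,Dong,WangHu}. For random matrices, Agarwal et al.\ \cite{ANW} proved global linear convergence of projected gradient methods. The work closest to ours is that of Oymak, Recht and Soltanolkotabi \cite{ORS}. Among other results, they bound the rate for a fixed stepsize by $1-c(\sqrt s-\sqrt\delta)^2/(s+t)$, where $\delta$ is essentially the number of measurements needed for recovery \cite{ALMT,CRPW}.

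All these results are upper bounds, and two upper bounds cannot show that one method is faster than another. Exact rates are known for unconstrained random quadratics \cite{PS}, and for constrained problems that can be linearized at the solution \cite{LFP,VR}. A consistent SFP is typically degenerate in this respect, since $\nabla f(x^*)=0$ and $P_C$ is not differentiable at $x^*$. Near $x^*$ the iteration is a nonlinear power method on a cone, which may have exponentially many faces, and the rate depends on the face that the orbit selects.

In this paper we solve this selection problem for polyhedral sets and orthogonally invariant random matrices. Our main result, Theorem \ref{main}, reduces the law of the rate to the case of linear subspaces, at the cost of a factor of two. For Gaussian $A$, $Q=\{Ax^*\}$ and parameters in explicit ranges, Theorem \ref{gauss} then shows that $q=\lim_n\|x_{n+1}-x^*\|/\|x_n-x^*\|$ satisfies
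\[
1-q\sim\lambda\tau(\sqrt s-\sqrt\delta)^2
\qquad\hbox{and}\qquad
1-q\sim\frac\rho2\cdot\frac{(\sqrt s-\sqrt\delta)^2}{t-\delta+(\sqrt s-\sqrt\delta)^2}
\]
for constant parameters $(\tau,\lambda)$ and for the dynamic CQ algorithm, respectively. To our knowledge, matching lower bounds from a prescribed starting point were not known even for Byrne's method. The second formula allows us to prove, in a restricted regime, that \eqref{adapt} accelerates the dynamic CQ algorithm.

The proof has three parts. First, a Rayleigh quotient decreases along the iteration, so the error has a limiting direction. This is a discrete, constrained form of a known property of homogeneous gradient flows; see, e.g., \cite{BB}. Second, the irreducibility of a characteristic polynomial excludes unstable limiting directions. Third, the expected number of remaining directions is at most two. This count is in the spirit of the tube method \cite{TK}. The link between intrinsic volumes and cone-restricted singular values was studied by Amelunxen and Lotz \cite{AL}.

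Section 2 collects facts on cones and Gaussian matrices. Section 3 contains the main results. In Section 4 we apply them to the LASSO problem of \cite{Dong}, and Section 5 describes what remains open.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item[(i)] $\mathcal K^\circ$ is the polar of a cone $\mathcal K$, $\ri F$ is the relative interior of $F$, and $\Pi_F$ is the orthogonal projection onto $\lin F$.
\item[(ii)] $\alpha(F)$ is the standard Gaussian measure of a cone $F$ within $\lin F$, with $\alpha(\{0\})=1$.
\item[(iii)] A Gaussian vector or matrix has independent $N(0,1)$ entries.
\item[(iv)] $X\sim Y$ means that $X/Y\to1$ in probability, and $O_P$, $o_P$ have their usual meanings.
\end{itemize}

Let $\mathcal K\subseteq\R^d$ be a polyhedral cone. For a face $F$ put $F^\diamond=\mathcal K^\circ\cap F^\perp$. This cone spans $F^\perp$, and it equals $\mathcal K^\circ\cap u^\perp$ for every $u\in\ri F$. The sets $\ri F+\ri F^\diamond$ are open and disjoint, they cover $\R^d$ up to a null set, and
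\begin{equation}\label{cell}
P_{\mathcal K}=\Pi_F\quad\hbox{on }F+F^\diamond .
\end{equation}

\begin{definition}\rm (See \cite{ALMT}.)
The \emph{intrinsic volumes} of $\mathcal K$ are
$v_k(\mathcal K)=\sum_{\dim F=k}\alpha(F)\alpha(F^\diamond)$, $0\le k\le d$.
They form a probability distribution, whose mean $\delta_{\mathcal K}$ is the \emph{statistical dimension} of $\mathcal K$.
\end{definition}

\begin{lemma}\label{conc}
Let $k$ have the law $v_k(\mathcal K)$ and, given $k$, let $Y$ have the $\chi$ distribution with $d-k$ degrees of freedom. Then, uniformly in $\mathcal K$,
\[
\sqrt k=\sqrt{\delta_{\mathcal K}}+O_P(1),\qquad Y=\sqrt{d-\delta_{\mathcal K}}+O_P(1).
\]
\end{lemma}

\begin{proof}
Let $g$ be Gaussian and let $k$ be the dimension of the face $F$ with $P_{\mathcal K}g\in\ri F$. By \eqref{cell}, given $k$, the variables $X=\|P_{\mathcal K}g\|$ and $Y=\|P_{\mathcal K^\circ}g\|$ have $\chi$ distributions with $k$ and $d-k$ degrees of freedom. A nonnegative $1$-Lipschitz function $Z$ of a Gaussian vector has variance at most one, so $\E(Z-\sqrt{\E Z^2})^2\le2$. Apply this to $X$, to $Y$, and to $X$ given $k$.
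\end{proof}

\begin{lemma}\label{RM}
Let $B\in\R^{m\times k}$, $g\in\R^m$ and $g'\in\R^k$ be Gaussian, and let $r>0$.
\begin{itemize}
\item[\rm(i)] {\rm(Gordon \cite{Gordon}.)} Let $\mathcal U\subseteq\R^k$ and $\mathcal V\subseteq\R^m$ be compact sets of unit vectors, and let $\psi$ be continuous. With probability at least $1-e^{-r^2/2}$,
\[
\min_{u\in\mathcal U}\max_{v\in\mathcal V}\big(\langle v,Bu\rangle+\psi(u)\big)\ge
\E\max_{v\in\mathcal V}\langle g,v\rangle+\E\min_{u\in\mathcal U}\big(\langle g',u\rangle+\psi(u)\big)-r .
\]
\item[\rm(ii)] {\rm\cite[Proposition 10.2]{ALMT}} If $\mathcal V$ is the set of unit vectors of a closed convex cone $\mathcal K\neq\{0\}$, then
$\delta_{\mathcal K}-1\le(\E\max_{v\in\mathcal V}\langle g,v\rangle)^2\le\delta_{\mathcal K}$.
\item[\rm(iii)] {\rm\cite[Theorem II.13]{DS}} If $k\le m$, each of the bounds $s_{\min}(B)\ge\sqrt m-\sqrt k-r$ and $s_{\max}(B)\le\sqrt m+\sqrt k+r$ on the singular values holds with probability at least $1-e^{-r^2/2}$.
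\item[\rm(iv)] As $m\to\infty$, uniformly in $1\le k\le m$, the extreme singular values of $B$ are $\sqrt m\pm\sqrt k+o_P(\sqrt m)$.
\end{itemize}
\end{lemma}

Part (i) is Gordon's comparison theorem combined with Gaussian concentration. For (iv), pass to a subsequence on which $k/m$ converges. If the limit is zero, use (iii). Otherwise use (iii) and the Marchenko--Pastur law \cite{MP}.

\section{Main results}

We first describe the model and the possible limiting directions of the error. We then derive the exact rates and use them to compare algorithms.

\subsection{The model}

Fix a polyhedron $C\subseteq\R^t$ with more than one point, a point $x^*\in C$, and a polyhedron $Q_0\subseteq\R^s$ containing $0$. For each matrix $A$ we consider \eqref{SFP} with
\[
Q=Ax^*+Q_0 .
\]
Thus $Q_0=\{0\}$ gives linear equations and $Q_0=-\R^s_+$ gives linear inequalities. Put
\[
T=\cone(C-x^*),\quad S=(\cone Q_0)^\circ,\quad
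\gamma=\min\{\|P_SAu\|:u\in T,\ \|u\|=1\}.
\]
For $Q_0=\{0\}$ we have $S=\R^s$ and $\delta_S=s$. Let $L=\|A\|^2$, and let $L_0$ be the smallest eigenvalue of $AA^T$.

A polyhedron containing $0$ coincides near $0$ with the cone it generates. Hence $\Omega=\{x^*\}$ if and only if $\gamma>0$. Moreover, for small $h$ and $w$,
\begin{equation}\label{local}
P_C(x^*+h)=x^*+P_Th,\qquad (I-P_Q)(Ax^*+w)=P_Sw .
\end{equation}
Since $Q_0\subseteq\cone Q_0$, we also have
\begin{equation}\label{EB}
2f(x)\ge\gamma^2\|x-x^*\|^2\qquad\hbox{for all }x\in C.
\end{equation}

Unless \eqref{adapt} is mentioned, $\lambda_n=\lambda>0$ is constant, and $\tau_n$ is either a constant $\tau>0$ or given by \eqref{dyn}. We write $h_n=x_n-x^*$.

\begin{definition}\rm
The sequence \eqref{CQ} \emph{converges regularly}, with direction $u$ and rate $q$, if $h_n\ne0$ for all $n$, $h_n\to0$, and
\[
\frac{h_n}{\|h_n\|}\to u,\qquad \frac{\|h_{n+1}\|}{\|h_n\|}\to q>\max\{0,1-\lambda\}.
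\]
\end{definition}

A random matrix $A$ is called \emph{invariant} if it has a Lebesgue density and $UAV^T$ has the law of $A$ for all orthogonal $U$ and $V$. Gaussian matrices are invariant.

\subsection{Critical directions}

\begin{definition}\rm
A unit vector $u\in T$ is a \emph{critical direction} if $\mu:=\|P_SAu\|^2>0$ and $\mu u-A^TP_SAu\in T^\circ$.
\end{definition}

These are cone-constrained eigenvectors; compare \cite{Seeger}. Given such a $u$, put $v=P_SAu/\sqrt\mu$. Let $F$ and $G$ be the faces of $T$ and $S$ with $u\in\ri F$ and $v\in\ri G$. Put $k=\dim F$, $m=\dim G$ and
\[
B=\Pi_GA|_{\lin F}:\ \lin F\to\lin G .
\]
The vector $\mu u-A^TP_SAu$ is orthogonal to $u$, so it lies in $F^\diamond$. Likewise $Au-P_SAu\in G^\diamond$. Taking components, we obtain
\begin{equation}\label{sing}
Bu=\sqrt\mu\,v,\qquad B^Tv=\sqrt\mu\,u,
\end{equation}
\begin{equation}\label{four}
\begin{aligned}
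&u\in\ri F,&& n_F:=-(I-\Pi_F)A^Tv\in F^\diamond,\\
&v\in\ri G,&& n_G:=(I-\Pi_G)Au\in G^\diamond.
\end{aligned}
\end{equation}
Conversely, by \eqref{cell}, unit vectors satisfying \eqref{sing} and \eqref{four} with $\mu>0$ give a critical direction.

We call $u$ a \emph{ground direction} if $\sqrt\mu$ is the smallest positive singular value of $B$. We then write
\[
\Theta(u)=(k,m,\mu,\bar\mu,\nu),\qquad \bar\mu=\|B\|^2,\quad \nu=\|A^Tv\|^2 .
\]
The \emph{limiting stepsize} at a critical direction is
\[
\tau_*=\tau\ \hbox{ for a fixed stepsize},\qquad \tau_*=\frac{\rho}{2\nu}\ \hbox{ for \eqref{dyn}}.
\]

Call $A$ \emph{generic} if two conditions hold for all nonzero faces $F$ of $T$ and $G$ of $S$. First, $B$ has $\min\{k,m\}$ distinct positive singular values. Second, for all unit vectors satisfying \eqref{sing} with $\mu>0$, the vector $n_F$ avoids the relative boundary of $F^\diamond$ and is nonzero unless $F^\perp=\{0\}$, and the same holds for $n_G$. Lebesgue-almost every $A$ is generic. Indeed, the first condition fails only on a proper algebraic set. Given $B$, the vectors $n_F\in F^\perp$ and $n_G\in G^\perp$ are surjective linear functions of other blocks of $A$, so the second condition follows from Fubini's theorem.

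\begin{lemma}\label{crit}
Let $A$ be generic and $\gamma>0$.
\begin{itemize}
\item[\rm(i)] There are finitely many critical directions.
\item[\rm(ii)] If $\|u\|=1$ and $P_T(u-\tau A^TP_SAu)=cu$ with $c,\tau>0$, then $u$ is critical and $c=1-\tau\mu$.
\item[\rm(iii)] If $u$ is critical and $0<\tau\mu<1$, then for $(h,\tau')$ near $(u,\tau)$,
\[
P_SAh=\Pi_GAh,\qquad P_T(h-\tau'A^TP_SAh)=\Pi_F(h-\tau'A^T\Pi_GAh).
\]
\item[\rm(iv)] Every local minimizer of $\|P_SAu\|$ over the unit vectors of $T$ is a ground direction with $k\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{sing}. In (ii), $u\in T$ and $(1-c)u-\tau A^TP_SAu\in T^\circ\cap u^\perp$. The inner product with $u$ gives $1-c=\tau\mu$, and the claim follows. For (iii), genericity gives $Au\in\ri G+\ri G^\diamond$ and
\[
u-\tau A^TP_SAu=(1-\tau\mu)u+\tau\sqrt\mu\,n_F\in\ri F+\ri F^\diamond .
\]
These sets are open, so \eqref{cell} applies. In (iv), the first-order optimality condition says that $u$ is critical. By (iii), $u$ locally minimizes $\|Bh\|$ on the unit sphere of $\lin F$. Hence $\mu>0$ is the smallest eigenvalue of $B^TB$.
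\end{proof}

For $k,m\ge1$, let $B_{k,m}$ be the upper left $m\times k$ block of $A$. Define $\Theta_{k,m}=(k,m,\mu,\bar\mu,\nu)$ as follows. The numbers $\sqrt\mu$ and $\sqrt{\bar\mu}$ are the smallest positive and the largest singular values of $B_{k,m}$, and $\nu=\|A^Tv\|^2$, where $v$ is a unit left singular vector for $\sqrt\mu$, padded with zeros. This is the value of $\Theta$ when $T$ and $S$ are coordinate subspaces.

\begin{lemma}\label{count}
Let $A$ be invariant and let $E\subseteq\R^5$ be a Borel set. The expected number of ground directions $u$ with $\Theta(u)\in E$ equals
\[
2\sum_{k,m\ge1}v_k(T)\,v_m(S)\,\PP(\Theta_{k,m}\in E).
\]
In particular, the expected number of ground directions is at most two.
\end{lemma}

\begin{proof}
Fix nonzero faces $F$ and $G$. For generic $A$, the smallest positive singular value of $B$ has exactly two pairs $\pm(u,v)$ of unit singular vectors. They give the same value of $\Theta$, whose law is that of $\Theta_{k,m}$ by invariance.

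Let $V$ and $U$ be Haar distributed on the groups of orthogonal maps preserving $\lin F$ and $\lin G$, independently of each other and of $A$. Replacing $A$ by $UAV^T$ preserves its law and the value of $\Theta$. It replaces $(u,n_F,v,n_G)$ by $(Vu,Vn_F,Uv,Un_G)$. Given $A$, these four vectors are independent and rotation invariant in $\lin F$, $F^\perp$, $\lin G$ and $G^\perp$. Thus each of the two pairs satisfies \eqref{four} with conditional probability $\alpha(F)\alpha(F^\diamond)\alpha(G)\alpha(G^\diamond)$. Summing over $F$ and $G$ gives the formula.
\end{proof}

\subsection{Exact linear convergence}

We next show that only ground directions occur as limits. A stable manifold argument is not available, because the starting point is prescribed and the projections collapse open sets. We use an algebraic argument instead.

\begin{lemma}\label{alg}
Let $F$ and $G$ be nonzero faces and let $p:\R^{s\times t}\to\R^t$ be a polynomial map. For almost every $A$, the vector $p(A)$ is orthogonal either to all or to none of the right singular vectors of $B$ with positive singular values.
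\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which $B$ is the upper left block of $A$, and regard the entries of $A$ as indeterminates. Suppose first that $k\le m$. We claim that $\chi(z)=\det(zI-B^TB)$ is irreducible over the field $\R(A)$ of rational functions.

Let $\chi_1$ be a monic factor. By Gauss's lemma its coefficients are polynomials. They involve only the entries of $B$, since this is true of $\chi$. For $(U,V)\in SO(m)\times SO(k)$, the polynomial $\chi_1(z;UBV^T)$ is again a monic factor of $\chi$. There are finitely many such factors and the group is connected, so
\[
\chi_1(z;UBV^T)=\chi_1(z;B).
\]
Specialize $B$ to ${\rm diag}(\xi_1,\dots,\xi_k)$, padded with zero rows. By unique factorization, $\chi_1$ becomes $\prod_{i\in J}(z-\xi_i^2)$ for some $J\subseteq\{1,\dots,k\}$. Rotating the $(i,j)$ coordinate plane by $\pi/2$ on both sides exchanges $\xi_i$ and $\xi_j$. Hence $J$ is empty or is the whole index set, which proves the claim.

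If $w=\Pi_Fp$ vanishes identically, there is nothing to prove. Otherwise, the minimal polynomial of $B^TB$ on the nonzero vector $w\in\R(A)^k$ divides $\chi$, so it equals $\chi$. Therefore
\[
\det\big[w,\ B^TBw,\ \dots,\ (B^TB)^{k-1}w\big]
\]
is a nonzero polynomial in $A$. Outside its zero set, $w(A)$ is a cyclic vector of the symmetric matrix $B^TB$, so it is orthogonal to no eigenvector.

If $k>m$, apply the same argument to $BB^T$ and $w=B\Pi_Fp$, and note that $\langle w,v\rangle=\sqrt\mu\,\langle p,u\rangle$ under \eqref{sing}.
\end{proof}

\begin{lemma}\label{select}
Fix $x_0\in C$ and the parameters of \eqref{CQ}, with $\lambda=1$ if the stepsize is dynamic. For almost every $A$ with $\gamma>0$, the following holds. If $\{x_n\}$ converges regularly with direction $u$ and rate $q$, then $u$ is a ground direction, $y_n-x^*\in\ri F$ for large $n$, and
\[
\tau_n\to\tau_*,\qquad q=1-\lambda\tau_*\mu,\qquad \lambda\tau_*(\mu+\bar\mu)\le2 .
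\]
\end{lemma}

\begin{proof}
Put $w_n=y_n-x^*$. The maps $P_C$ and $P_{Q_0}$ consist of finitely many affine pieces which do not depend on $A$, and $\nabla f(x_n)=A^T(I-P_{Q_0})Ah_n$. By induction, for each $n$ there are finitely many pairs $(p,d)$ of vector and scalar polynomials such that, whenever $w_n$ is defined, $d(A)\ne0$ and $w_n=p(A)/d(A)$ for one of them. After discarding a null set, we may therefore assume that $A$ is generic and that the conclusion of Lemma \ref{alg} holds for every $w_n$ and all nonzero faces.

For the dynamic stepsize we have $h_n\in T$, so $u\in T$ and $\langle A^TP_SAu,u\rangle\ge\gamma^2$. By \eqref{local}, $\tau_n$ converges to $\rho\|P_SAu\|^2/(2\|A^TP_SAu\|^2)$. For either stepsize, denote the limit by $\tau_*$. Dividing \eqref{CQ} by $\|h_n\|$ and using \eqref{local}, we get
\[
qu=(1-\lambda)u+\lambda P_T(u-\tau_*A^TP_SAu).
\]
Since $q>1-\lambda$, Lemma \ref{crit}(ii) shows that $u$ is critical, $\tau_*\mu<1$ and $q=1-\lambda\tau_*\mu$. By Lemma \ref{crit}(iii), for large $n$,
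\[
w_n=\Pi_F(h_n-\tau_nA^T\Pi_GAh_n),\qquad \frac{w_n}{\|h_n\|}\to(1-\tau_*\mu)u .
\]
In particular, $w_n\in\ri F$ eventually. Since $h_{n+1}=(1-\lambda)h_n+\lambda w_n$, and either $\lambda=1$ or $\tau_n$ is constant, it follows that
\begin{equation}\label{lin}
w_{n+1}=(I-\lambda\tau_{n+1}B^TB)w_n .
\end{equation}

Let $u'$ be a unit eigenvector of $B^TB$ with eigenvalue $\mu'>0$, $\mu'\ne\mu$. For large $n$ we have $\langle w_n,u\rangle\ne0$, and hence $\langle w_n,u'\rangle\ne0$. The quotients $\langle w_n,u'\rangle/\langle w_n,u\rangle$ are thus nonzero and tend to zero. By \eqref{lin}, the ratio of consecutive quotients tends to $(1-\lambda\tau_*\mu')/q$. Therefore
\[
|1-\lambda\tau_*\mu'|\le1-\lambda\tau_*\mu,
\]
that is, $\mu'\ge\mu$ and $\lambda\tau_*(\mu+\mu')\le2$. The last inequality also holds for $\mu'=\mu$, because $q>0$.
\end{proof}

The following monotonicity property holds globally and does not require polyhedral sets.

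\begin{lemma}\label{mono}
Let $X$ be a closed convex subset of a Euclidean space with $0\in X$. Let $\varphi\ge0$ be differentiable and suppose that, for all $h,d$ and $a\in[0,1]$,
\[
\varphi(h+d)\le\varphi(h)+\langle\nabla\varphi(h),d\rangle+\tfrac\Lambda2\|d\|^2,\qquad \varphi(ah)\le a^2\varphi(h).
\]
Put $R(h)=2\varphi(h)/\|h\|^2$. Let $h\in X\setminus\{0\}$, $R=R(h)$ and $0<\beta<2/(\Lambda+R)$. Then $\beta R<1$, the point $h^+=P_X(h-\beta\nabla\varphi(h))$ is nonzero, and
\[
R(h^+)\le R-\Big(\frac2\beta-\Lambda-R\Big)\frac{\|h^+-(1-\beta R)h\|^2}{\|h^+\|^2}.
\]
\end{lemma}

\begin{proof}
We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Hence $R\le\Lambda$ and $a:=1-\beta R\in(0,1]$. Put $g=\nabla\varphi(h)-Rh$, $z=h^+/a$ and $d=z-h$. Then $z$ is the projection of $h-(\beta/a)g$ onto $a^{-1}X$. This set contains $h$, so $\langle g,d\rangle\le-(a/\beta)\|d\|^2$. Consequently,
\[
2\varphi(z)-R\|z\|^2\le2\langle g,d\rangle+(\Lambda-R)\|d\|^2\le-\Big(\frac2\beta-\Lambda-R\Big)\|d\|^2 .
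\]
If $z=0$, the left side vanishes and the right side is negative. Hence $z\neq0$. Divide by $\|z\|^2$ and use $R(az)\le R(z)$.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be invariant. Fix $x_0\in C\setminus\{x^*\}$ and nonrandom parameters, and put $R_0=2f(x_0)/\|x_0-x^*\|^2$. Consider one of the following cases:
\begin{itemize}
\item[\rm(a)] $\lambda=1$, the stepsize is fixed, and $\tau(L+R_0)<2$;
\item[\rm(b)] $\lambda=1$, the stepsize is dynamic, and $\rho(L+R_0)<4L_0$;
\item[\rm(c)] $Q_0=\{0\}$, the stepsize is fixed, $\tau L<1$ and $\lambda(1+\tau R_0)<2$.
\end{itemize}
Let $\mathcal E$ be the event that $\Omega=\{x^*\}$ and the stated inequalities hold. Almost surely on $\mathcal E$, the sequence \eqref{CQ} converges regularly along a ground direction $u$, and
\[
\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=
\begin{cases}1-\lambda\tau\mu&\hbox{in cases {\rm(a)} and {\rm(c)}},\\[1mm]
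1-\rho\mu/(2\nu)&\hbox{in case {\rm(b)}}.\end{cases}
\]
Moreover, for every Borel set $E\subseteq\R^5$,
\begin{equation}\label{transfer}
\PP\big(\mathcal E\hbox{ and }\Theta(u)\in E\big)\le2\sum_{k,m\ge1}v_k(T)\,v_m(S)\,\PP(\Theta_{k,m}\in E).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{select} and \ref{count}, it suffices to prove regular convergence for every generic $A$ in $\mathcal E$.

\emph{Cases {\rm(a)} and {\rm(b)}.} Apply Lemma \ref{mono} with $X=C-x^*$, $\varphi(h)=f(x^*+h)$ and $\Lambda=L$. The scaling condition holds because $aQ_0\subseteq Q_0$. In case (b), if $h_n\ne0$, then $f(x_n)>0$ and
\[
\frac{\rho}{2L}\le\tau_n\le\frac{\rho}{2L_0}.
\]
By induction, in both cases, $h_n\ne0$, the numbers $R_n=R(h_n)$ are nonincreasing, and $2/\tau_n-L-R_n$ is bounded below by a positive constant. By \eqref{EB}, $R_n\to R_\infty\ge\gamma^2$.

Put $u_n=h_n/\|h_n\|$ and $c_n=(1-\tau_nR_n)\|h_n\|/\|h_{n+1}\|>0$. Lemma \ref{mono} gives $\sum_n\|u_{n+1}-c_nu_n\|^2<\infty$. Hence $c_n\to1$ and
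\begin{equation}\label{slow}
\|u_{n+1}-u_n\|\to0,\qquad \frac{\|h_{n+1}\|}{\|h_n\|}-(1-\tau_nR_\infty)\to0 .
\end{equation}
It follows that $h_n\to0$, so \eqref{local} eventually applies. Every cluster point $(u,\tau')$ of $(u_n,\tau_n)$ therefore satisfies
\[
P_T(u-\tau'A^TP_SAu)=(1-\tau'R_\infty)u,\qquad 1-\tau'R_\infty>0 .
\]
By Lemma \ref{crit}(i) and (ii), $\{u_n\}$ has finitely many cluster points. By \eqref{slow}, it converges. Then $\tau_n$ converges too, and \eqref{slow} gives regular convergence.

\emph{Case {\rm(c)}.} The matrix $M=I-\tau A^TA$ is positive definite. Equip $\R^t$ with the inner product $\langle h,d\rangle_M=\langle h,Md\rangle$, and consider the forward-backward envelope \cite{PB}, scaled as
\[
\varphi(h)=\frac12\min_{w\in C-x^*}\big(\tau\|Aw\|^2+\|h-w\|_M^2\big).
\]
The expression in parentheses equals $\|w-Mh\|^2+\|h\|_M^2-\|Mh\|^2$. Thus the minimizer is $w(h)=P_{C-x^*}(Mh)$, and the gradient of $\varphi$ in the new inner product is $h-w(h)$. The iteration \eqref{CQ} is a gradient step on $\varphi$ with stepsize $\lambda$.

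Using $w(h)$ as a trial point at $h+d$, and $aw(h)$ at $ah$, we see that Lemma \ref{mono} applies with $X=\R^t$ and $\Lambda=1$. Put $\widetilde R_n=2\varphi(h_n)/\|h_n\|_M^2$. The trial point $(1-\tau R_0)h_0$ gives $\widetilde R_0\le\tau R_0<1$, so $\lambda(1+\widetilde R_0)<2$. Also,
\[
2\varphi(h)\ge\min_w\big(\tau\gamma^2\|w\|_M^2+\|h-w\|_M^2\big)\ge\tfrac12\tau\gamma^2\|h\|_M^2 .
\]
Hence $h_n\neq0$ and $\widetilde R_n$ decreases to a limit $\widetilde R_\infty\in(0,1)$ with $\lambda\widetilde R_\infty<1$. As before, \eqref{slow} holds in the new norm, with $\lambda\widetilde R_\infty$ in place of $\tau_nR_\infty$. So $h_n\to0$, and every cluster point $u$ of $h_n/\|h_n\|_M$ satisfies $P_TMu=(1-\widetilde R_\infty)u$. By Lemma \ref{crit}(i) and (ii), the normalized errors converge. The ratio of successive errors then tends, in either norm, to $1-\lambda\widetilde R_\infty>\max\{0,1-\lambda\}$.
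\end{proof}

\subsection{Gaussian matrices}

In the rest of this section, asymptotic statements refer to a sequence of problems with Gaussian $A$ such that
\begin{equation}\label{regime}
\delta_S\to\infty,\qquad \limsup\ \delta_T/\delta_S<1 .
\end{equation}
The polyhedra, the starting points $x_0\in C\setminus\{x^*\}$, and the parameters $\tau$ and $\lambda$ may vary along the sequence, while $\rho$ and $\sigma$ are fixed. For $Q_0=\{0\}$, condition \eqref{regime} says that $s$ stays above the phase transition of \cite{ALMT} by a constant factor. Put
\[
\mu_\pm=\big(\sqrt{\delta_S}\pm\sqrt{\delta_T}\big)^2 .
\]

\begin{theorem}\label{gauss}
Assume \eqref{regime}. With probability tending to one, $\Omega=\{x^*\}$. Simultaneously for all ground directions,
\begin{equation}\label{values}
\mu\sim\mu_-,\quad\bar\mu\sim\mu_+,\quad\nu\sim t-\delta_T+\mu_-,\quad\sqrt k=\sqrt{\delta_T}+O_P(1).
\end{equation}
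In each of the following cases, \eqref{CQ} converges regularly with probability tending to one, and its rate $q$ is as stated.
\begin{itemize}
\item[\rm(a)] If $\lambda=1$ and $\limsup\tau\big((\sqrt t+\sqrt s)^2+s\big)<2$, then $1-q\sim\tau\mu_-$.
\item[\rm(b)] If $\lambda=1$, the stepsize is dynamic, $s<t$ and
$\rho<\liminf\frac{4(\sqrt t-\sqrt s)^2}{(\sqrt t+\sqrt s)^2+s}$, then
\[
\lim_{n\to\infty}\tau_n\sim\frac{\rho}{2(t-\delta_T+\mu_-)},\qquad 1-q\sim\frac{\rho\,\mu_-}{2(t-\delta_T+\mu_-)} .
\]
\item[\rm(c)] If $Q_0=\{0\}$, $\limsup\tau(\sqrt t+\sqrt s)^2<1$ and $\limsup\lambda(1+\tau s)<2$, then $1-q\sim\lambda\tau\mu_-$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{RM}(i) and (ii), $\gamma\ge\sqrt{\delta_S-1}-\sqrt{\delta_T}-O_P(1)$. Hence $\PP(\gamma>0)\to1$.

By Lemma \ref{count} and Markov's inequality, it is enough to prove \eqref{values} for $\Theta_{k,m}$ on the event $k,m\ge1$, where $k$ and $m$ have the laws $v_k(T)$ and $v_m(S)$, and $k,m,A$ are independent. Lemma \ref{conc} gives $\sqrt k=\sqrt{\delta_T}+O_P(1)$ and $\sqrt m=\sqrt{\delta_S}+O_P(1)$. In particular, $k<m$ with probability tending to one. Since $\mu_-$ is of order $\delta_S$, Lemma \ref{RM}(iv) gives $\mu\sim\mu_-$ and $\bar\mu\sim\mu_+$.

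The singular vector $v$ is independent of the last $t-k$ columns of $A$. Hence $\nu=\mu+Y^2$, where $Y$ has the $\chi$ distribution with $t-k$ degrees of freedom. Lemma \ref{conc} and $\mu_-\to\infty$ now give $\nu\sim t-\delta_T+\mu_-$.

Finally, $s\ge\delta_S\to\infty$ and $\sqrt{R_0}\le\|Ah_0\|/\|h_0\|=\sqrt s+O_P(1)$. Together with Lemma \ref{RM}(iii), this shows that $\PP(\mathcal E)\to1$ in the corresponding case of Theorem \ref{main}. The rates follow from that theorem and \eqref{values}.
\end{proof}

\begin{remark}\rm
(i) For $Q_0=\{0\}$, $\lambda=1$ and $\tau\le1/L$, the bound $q\le1-(1-o_P(1))\tau\mu_-$ can be read off from Gordon's inequality and the deterministic estimate in \cite{ORS}. In this case the new assertion is that the orbit from a prescribed point is no faster.

(ii) If $s\le t$, case (a) covers $\tau=c/(\sqrt t+\sqrt s)^2$ for every $c<8/5$. If $s/t\to0$, it covers every $c<2$, case (b) covers every $\rho\in(0,4)$, and case (c) covers every $\lambda\in(0,2)$.

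(iii) If $s/t\to0$, the dynamic stepsize gives the same rate, to first order, as the fixed stepsize $\rho/(2t)$. In this regime it saves the computation of $\|A\|$ but does not improve the rate.
\end{remark}

\subsection{Long steps and adaptive relaxation}

Beyond the ranges of Theorem \ref{main}, the same formulas hold on an open set of starting points, up to a sharp threshold.

\begin{theorem}\label{long}
Let $A$ be generic and $\gamma>0$. Let $u$ minimize $\|P_SAu\|$ over the unit vectors of $T$. Let the stepsize be fixed or dynamic, and suppose that
\[
\tau_*\mu<1,\qquad\lambda(1+\tau_*\mu)<2,\qquad\lambda\tau_*(\mu+\bar\mu)<2 .
\]
Then \eqref{CQ} converges regularly with rate $q=1-\lambda\tau_*\mu$ for all $x_0$ in an open set that meets $C$.
\end{theorem}

\begin{proof}
By \eqref{local} and Lemma \ref{crit}(iii), for small $h$ with direction near $u$, one iteration is given by
\[
\Phi(h)=(1-\lambda)h+\lambda\Pi_F\big(h-\tau(h)A^T\Pi_GAh\big).
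\]
Here $\tau(\cdot)$ is smooth and homogeneous of degree zero, with $\tau(u)=\tau_*$. We have $\Phi(u)=qu$ and $0<q<1$.

Let $Z$ be the linear map obtained by replacing $\tau(h)$ by $\tau_*$. The range of $\Phi'(u)-Z$ lies in $\R u$. So the derivative of $\Phi/\|\Phi\|$ on the unit sphere at $u$ is similar to the map induced by $Z/q$ on $\R^t/\R u$. The map $Z$ acts as $I-\lambda\tau_*B^TB$ on $\lin F$, and as multiplication by $1-\lambda$ on $\R^t/\lin F$. By Lemma \ref{crit}(iv) and genericity, the eigenvalues of the derivative are therefore of the form $(1-\lambda)/q$ or $(1-\lambda\tau_*\mu')/q$ with $\mu<\mu'\le\bar\mu$. By assumption they all lie in $(-1,1)$.

Hence $u$ is asymptotically stable on the sphere. Near $u$ we also have $\|\Phi(h)\|\le\frac{1+q}2\|h\|$. All small $h_0\ne0$ with direction close to $u$ thus give regular convergence.
\end{proof}

\begin{remark}\rm
Under \eqref{regime}, $\mu+\bar\mu\sim2(\delta_S+\delta_T)$. Let $\lambda=1$ and $\tau=c/(\delta_S+\delta_T)$. If $c<1$, Theorem \ref{long} applies with probability tending to one. If $c>1$, Lemma \ref{select} shows that the probability of regular convergence from a prescribed point of $C$ tends to zero. The threshold $1/(\delta_S+\delta_T)$ does not involve $t$, and the best rate of regular convergence is
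\[
\frac{\mu_+-\mu_-}{\mu_++\mu_-}+o_P(1)=\frac{2\sqrt{\delta_S\delta_T}}{\delta_S+\delta_T}+o_P(1).
\]
\end{remark}

We now turn to the adaptive relaxation \eqref{adapt}. If $\nabla f(x_n)=0$, then $f(x_n)=0$, and we put $\tau_n=\rho/(2L)$. If $D_n=0$, then $x_n\in\Omega$, and we put $x_{n+1}=x_n$. Define
\[
\kappa(\sigma)=\sigma\big(\sqrt{1-\sigma}+\sqrt{2-\sigma}\big)^2 .
\]
Then $\kappa(\sigma)>1$ for $\sigma\in(1/5,1)$, $\kappa(2/3)=2$ and $\kappa(0.9)\approx1.68$.

\begin{theorem}\label{faster}
Let $\sigma\in(0,1)$ and $0<\varepsilon<\kappa(\sigma)$. There is $\rho_0>0$ with the following property. Let $0<\rho<\rho_0$, assume \eqref{regime} and $s/t\to0$, and let $q$ be the exact rate of the dynamic CQ algorithm in Theorem \ref{gauss}{\rm(b)}. With probability tending to one, every sequence generated by \eqref{CQ}--\eqref{adapt} with the same $\rho$ satisfies
\[
\|x_{n+1}-x^*\|\le\big(1-(\kappa(\sigma)-\varepsilon)(1-q)\big)\|x_n-x^*\|\qquad\hbox{for all }n\ge0 .
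\]
\end{theorem}

\begin{proof}
With probability tending to one, $\gamma>0$ and $L\le2L_0$. Then $\rho/2\le\tau_nL\le\rho$. We may suppose that $D_n>0$. Put
\[
r=x_n-y_n,\qquad a=(I-P_Q)Ax_n,\qquad z=\sqrt{\tau_n/D_n}\,\|a\|.
\]
The projection inequalities for $C$ and $Q$ give
\[
\langle r,y_n-x^*\rangle\ge\tau_n\langle a,Ah_n-Ar\rangle\ge\tau_n\|a\|^2-\tau_n\|a\|\sqrt{LD_n}\ge D_n(z^2-\sqrt\rho\,z).
\]
Since $h_{n+1}=h_n-\lambda_nr$, we obtain
\[
\|h_n\|^2-\|h_{n+1}\|^2\ge\lambda_nD_n\big(2-\lambda_n+2z^2-2\sqrt\rho\,z\big).
\]
Put $H_1=\sigma(1+2z^2)$ and $H_2=2-\sigma+2(1-\sigma)z^2$. By \eqref{adapt}, $\lambda_n=\sigma(1+(2-\rho/2)z^2)$. Hence $\lambda_n\ge(1-\rho/4)H_1$ and $2-\lambda_n+2z^2\ge H_2$. Moreover, $z/H_2$ is bounded in terms of $\sigma$. For small $\rho$, with constants depending only on $\sigma$, we therefore have
\begin{equation}\label{gain}
\|h_n\|^2-\|h_{n+1}\|^2\ge\big(1-O(\sqrt\rho)\big)H_1H_2D_n .
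\end{equation}

On the other hand, \eqref{EB} at $y_n$, the nonexpansiveness of $I-P_Q$ and $\gamma\le\sqrt L$ give $\gamma\|h_n\|\le\|a\|+2\sqrt{LD_n}$. The Cauchy--Schwarz inequality gives $H_1H_2\ge2\kappa(\sigma)z^2$, and also $H_1H_2\ge\sigma$. Thus
\[
\tau_n\gamma^2\|h_n\|^2\le D_n(z+2\sqrt\rho)^2\le\frac{1+O(\sqrt\rho)}{2\kappa(\sigma)}H_1H_2D_n .
\]
Combining this with \eqref{gain} and $\sqrt{1-2x}\le1-x$, we get, for small $\rho$,
\[
\|h_{n+1}\|\le\Big(1-\big(\kappa(\sigma)-\tfrac\varepsilon2\big)\frac{\rho\gamma^2}{2L}\Big)\|h_n\| .
\]
By Lemma \ref{crit}(iv) and \eqref{values}, $\gamma^2\sim\mu_-$. Since $s/t\to0$, we have $L\sim t\sim t-\delta_T+\mu_-$. Theorem \ref{gauss}(b) now gives $\rho\gamma^2/(2L)\sim1-q$, and the result follows.
\end{proof}

\section{Application to the LASSO problem}

\begin{example}\label{lasso}\rm
Let $A$ be Gaussian, let $x^*$ have $K\ge1$ nonzero entries, and let
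\[
C=\{x:\|x\|_1\le\|x^*\|_1\},\qquad Q=\{Ax^*\}.
\]
For $\theta\ge0$ and a standard normal variable $g$, put
\[
\Delta(\theta)=K(1+\theta^2)+(t-K)\,\E(|g|-\theta)_+^2 .
\]
This is the mean squared distance from a Gaussian vector to $\theta\,\partial\|\cdot\|_1(x^*)$. For fixed $K/t$, one has $\delta_T=\min_\theta\Delta(\theta)+o(t)$ by \cite[Proposition 4.5]{ALMT}.
\end{example}

The table in \cite{Dong} uses $(s,t,K)=(240i,1024i,30i)$. For these proportions the minimum is attained near $\theta=1.58$. As $i\to\infty$,
\[
\delta_T\approx0.1385\,t,\quad\mu_-\approx0.01255\,t,\quad\mu_+\approx0.733\,t,\quad\nu\approx0.874\,t,\quad L\approx2.203\,t .
\]
Table \ref{tab} lists the resulting rates for exact projections. Its entries are evaluations of our formulas, not simulations. We write $\tau_0=(\sqrt s+\sqrt t)^{-2}$.

\begin{table}[htbp]
\centering\small
\caption{Limiting rates for Example \ref{lasso} with $s:t:K=240:1024:30$}\label{tab}
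\vskip2mm
\begin{tabular}{lll}
\hline
Parameters & $1-q$ & Starting points\\
\hline
$\tau=\tau_0$, $\lambda=1$ & $0.0057$ & any prescribed $x_0\in C\setminus\{x^*\}$\\
$\tau=0.99\tau_0$, $\lambda=1.8$ & $0.0102$ & any prescribed $x_0\in C\setminus\{x^*\}$\\
dynamic, $\rho\le0.43$, $\lambda=1$ & $0.0072\rho$ & any prescribed $x_0\in C\setminus\{x^*\}$\\
dynamic, $\rho<4$, $\lambda=1$ & $0.0072\rho$ & an open set\\
$\tau\uparrow1/(s+\delta_T)$, $\lambda=1$ & $0.0337$ & an open set\\
\hline
\end{tabular}
\end{table}

The dynamic stepsize settles at about $2.5$ times its a priori lower bound $\rho/(2L)$. The points $y_n$ eventually lie in the relative interior of a face of $C$ of dimension about $\delta_T\approx4.7K$. In particular, they never identify the support of $x^*$, and a linearization on that support would predict the wrong rate.

The experiments in \cite{Dong} use subgradient projections in the manner of \cite{Yang}. That is, $C$ is replaced at step $n$ by
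\[
C_n=\{x:\|x_n\|_1+\langle\xi_n,x-x_n\rangle\le\|x^*\|_1\},\qquad\xi_n\in\partial\|\cdot\|_1(x_n).
\]
The theorems of \cite{Dong} do not cover this variant. For it we have the following upper bound.

\begin{theorem}\label{half}
In Example \ref{lasso}, let $\theta\ge0$ and $r>0$ satisfy $\eta:=\sqrt s-\sqrt{\Delta(\theta)}-1-r>0$. With probability at least $1-2e^{-r^2/2}$, for all $\rho\in(0,4)$, $\sigma\in(0,1)$ and $x_0\in\R^t$, the algorithm \eqref{CQ}--\eqref{adapt}, with either $P_C$ or $P_{C_n}$, satisfies
\[
\|h_{n+1}\|^2\le\bigg(1-\frac{\sigma(1-\sigma)\eta^2}{\frac{2(\sqrt s+\sqrt t+r)^2}{\rho(4-\rho)}+\theta^2t}\bigg)\|h_n\|^2\qquad\hbox{for all }n\ge0.
\]
\end{theorem}

\begin{proof}
Let $\Xi=\partial\|\cdot\|_1(x^*)$ and $\psi(u)=\theta\max_{\xi\in\Xi}\langle\xi,u\rangle$. For unit vectors $u$ we have $\langle g',u\rangle+\psi(u)\ge-{\rm dist}(-g',\theta\Xi)$. Apply Lemma \ref{RM}(i) on the full unit spheres, together with Lemma \ref{RM}(iii). With the stated probability, $\sqrt L\le\sqrt s+\sqrt t+r$ and, for all $h$,
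\[
\eta\|h\|\le\|Ah\|+\psi(h)\le\|Ah\|+\theta\big(\|x^*+h\|_1-\|x^*\|_1\big).
\]
In both variants $y_n\in C_n$, so $\|x_n\|_1-\|x^*\|_1\le\langle\xi_n,x_n-y_n\rangle\le\sqrt{tD_n}$. Also, $N_n\ge\rho(4-\rho)\|Ah_n\|^2/(4L)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{last}
\eta^2\|h_n\|^2\le\Big(\frac{2L}{\rho(4-\rho)}+\theta^2t\Big)(2N_n+D_n).
\end{equation}
We finish with the contraction argument of \cite{Dong,Lopez}. Since $x^*\in C\subseteq C_n$, we have $\|y_n-x^*\|^2\le\|h_n\|^2-N_n$. If $D_n=0$, then $N_n=0$, and $h_n=0$ by \eqref{last}. Otherwise,
\[
\|h_n\|^2-\|h_{n+1}\|^2\ge\lambda_n\big(N_n+(1-\lambda_n)D_n\big)=\sigma(1-\sigma)\frac{(N_n+D_n)^2}{D_n}.
\]
The last fraction is at least $2N_n+D_n$, so \eqref{last} gives the claim.
\end{proof}

For fixed proportions above the phase transition, the number of iterations needed for a given relative accuracy is therefore bounded independently of the size of the problem. This agrees with the nearly constant iteration counts in \cite{Dong}.

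\section{Some concluding remarks}

On random polyhedral problems, the CQ algorithm eventually behaves as if the cones $T$ and $S$ were subspaces of dimensions $\delta_T$ and $\delta_S$. This gives exact rates for fixed stepsizes, dynamic stepsizes and constant relaxation, and hence a baseline against which an acceleration can be proved.

Several questions remain open. Our exact rates are limits as $n\to\infty$, and we have no bound on the time needed to approach them. We do not treat nonpolyhedral sets such as the nuclear norm ball. For parameters between the ranges of Theorems \ref{main} and \ref{long}, the rate is established only on an open set of starting points. Finally, for the adaptive rule \eqref{adapt} we prove a speed-up only when $\rho$ and $s/t$ are small. Its exact rate is unknown, and the factor of about $3.7$ observed in \cite{Dong} with subgradient projections is not explained by our results.

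\end{document}
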